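# A Short Proof of the Optimality of Sequential Voting with Byzantine Sensors

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper revisits sequential binary hypothesis testing with $m$ sensors, of which a fixed but unknown set of $c<m/2$ is compromised. The true observations are i.i.d. and their log-likelihood ratio has finite variance. Li, Mo and Hao showed that, as the error probabilities vanish, a voting rule and the flip-attack form a Nash equilibrium, and they bounded the quantiles of the delay to second order. We give a shorter proof of these results. The delay under every attack is controlled by a single inequality, which involves one honest sensor at one deterministic time. The ordinary central limit theorem then gives the quantiles, and Markov's inequality gives the mean. The matching first-order lower bound follows from Jensen's inequality. Neither renewal theory nor the optimality of Wald's test is used. The proof also covers strongly connected networks without a fusion center.**

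***Index Terms*—Sequential analysis, Byzantine attack, Voting rules, Nash equilibrium, Asymptotic optimality.**

## I. Introduction

*Background and Motivation:*

A sequential test takes samples until the evidence suffices for a decision [3]. In a sensor network, Mei [4] showed that waiting for the local tests to agree is optimal to first order. If some sensors are compromised, unanimity can be blocked, and the detector has to settle for a quorum.

Resilient detection has been studied in several settings. Ren et al. [5] treated tests with a fixed sample size, and obtained a converse by letting the attacker exchange the two distributions. Mallick and Chebolu [6] characterized the fixed-sample exponent on graphs with signed messages. For change detection, Bayraktar and Lai [7] and Fellouris et al. [8] analyzed quorum rules through the alarm times of the honest sensors.

For sequential testing, Li, Mo and Hao [1] proposed the *voting sequential probability ratio test* (VSPRT) and its distributed version (DVSPRT). Their main theorem states that voting with quorum $m-c$ and the flip-attack form a Nash equilibrium. Its quantitative form consists of a lower bound on the mean delay of every test and a second-order upper bound on the delay quantiles of VSPRT [1, Theorems 2 and 3, Corollary 3]. A first-order version appeared in [2].

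These are the two proofs known to us, and both import limit theorems for stopped random walks (Table I). Moreover, [1] infers the mean delay from the limiting quantiles. That step requires a tail estimate, which is not supplied there.

**TABLE I. Tools used in the three proofs**

| Step | Proof in [1] | Proof in [2] | This paper |
|---|---|---|---|
| Lower bound | Wald's optimal mean sample number | Wald–Wolfowitz theorem and SPRT asymptotics | Jensen's inequality |
| Effect of the attack | Four comparisons with an attack-free network | Four such comparisons | Counting honest votes |
| Delay quantiles | Central limit theorem for first passage times [9] | Not treated | Ordinary central limit theorem |
| Mean delay | Inferred from the quantiles | $L^1$ limit theorem for multidimensional passage times | Markov's inequality |

*Our work and contribution:*

The proof rests on one observation. If $r$ honest statistics are above the threshold at time $n$, then $r$ votes have been cast by time $n$, whatever the attacker does. The delay can therefore be studied through sums with a fixed number of terms. The contributions are as follows.

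(1) We prove the lower bound, the quantile bound and the equilibrium of [1] under the assumptions made there. The case of equality in [1, Theorem 1] and the distributed version are included. The only limit theorem used for sums is the central limit theorem for i.i.d. variables.

(2) We obtain the mean delay, with its square-root remainder, from the same inequality as the quantiles. This supplies the tail estimate mentioned above.

The individual tools are classical. The change of measure and the method of the lower bound go back to Wald [3]. Chernoff [10] bounded mean sample numbers by exponential estimates at fixed times. The link between passage times and the normal approximation of sums is also well known; see [11], and [12] for single-sensor testing. The reduction to honest sensors is in the spirit of [7], [8]. The two scenarios in the lower bound come from [5], [1], and the union bound for the errors from [1]. What we add is the short route through these tools to the full theorem.

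*Organization:*

Section II sets up the model. Section III gives the lower bound, the performance of VSPRT and the equilibrium. Section IV removes the fusion center, and Section V concludes. The appendices prove the performance bounds.

*Notations:*

$\Phi$ is the standard normal distribution function, and $\mathbb E[X;A]$ stands for $\mathbb E[X\mathbf 1_A]$. As in [1], the limit $\alpha,\beta\to0$ is taken with $\alpha/\beta$ bounded away from $0$ and $\infty$. All other parameters stay fixed.

## II. Problem Formulation

### A. Observations and Attack Model

Under hypothesis $H_\theta$, $\theta\in\{0,1\}$, the observations $z_i(k)$ of sensors $i=1,\dots,m$ at times $k\ge1$ are i.i.d. with law $\nu_\theta$. The corresponding probability and expectation are $\mathbb P_\theta$ and $\mathbb E_\theta$.

**Assumption 1 (Distributions)** The known laws $\nu_0,\nu_1$ are mutually absolutely continuous. The log-likelihood ratio $l\triangleq\log(\mathrm d\nu_1/\mathrm d\nu_0)$ of one observation satisfies
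$$D_1\triangleq\mathbb E_1[l]\in(0,\infty),\qquad D_0\triangleq-\mathbb E_0[l]\in(0,\infty),\qquad V_\theta\triangleq\operatorname{Var}_\theta(l)<\infty .$$

**Assumption 2 (Attack)** A set $\mathcal C$ of $c$ sensors, $0\le c<m/2$, is fixed before sampling starts. The detector knows $c$ but not $\mathcal C$. An honest sensor $i\notin\mathcal C$ reports $y_i(k)=z_i(k)$. The other reports are chosen by an attack strategy $g$, which may use $\theta$, $\mathcal C$, all observations so far and private randomness.

This model contains both the weak and the strong attacker of [1], and $c=0$ is the attack-free case. The law under attack is $\mathbb P_\theta^{g,\mathcal C}$. In the *flip-attack* $g^*$, the compromised sensors report fresh independent samples from $\nu_{1-\theta}$.

### B. Performance Evaluation

A detection strategy $f$ consists of a stopping time $T$ of the reports and a decision $f_T\in\{0,1\}$ based on the reports up to time $T$. For $\alpha,\beta\in(0,1)$, it is *admissible under $g$* if, for every $\mathcal C$,
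$$\mathbb P_0^{g,\mathcal C}(f_T=1)\le\alpha,\qquad \mathbb P_1^{g,\mathcal C}(f_T=0)\le\beta .$$
The mean and the $\gamma$-quantile of a delay, $0<\gamma<1$, are evaluated at the worst set:
$$\mathbb E_\theta^g[T]\triangleq\max_{\mathcal C}\mathbb E_\theta^{g,\mathcal C}[T],\qquad t^g_{\theta,\gamma}(T)\triangleq\max_{\mathcal C}\inf\{t:\mathbb P_\theta^{g,\mathcal C}(T\le t)\ge\gamma\}.$$
Put $a_1\triangleq|\log\alpha|$ and $a_0\triangleq|\log\beta|$. For a family of strategies indexed by $(\alpha,\beta)$, the pay-off of the detector is
$$\rho_\theta(f,g)\triangleq\lim_{\alpha,\beta\to0}\frac{a_\theta}{\mathbb E^g_\theta[T]} .$$
If this limit does not exist, our upper bounds hold for the upper limit and our lower bounds for the lower limit.

### C. Voting SPRT

Fix an integer quorum $r$ with $c<r\le m-c$. This range contains the range $m/2<r\le m-c$ of [1]. Define
$$S_i(n)\triangleq\sum_{k=1}^n l(y_i(k)),\qquad h_\theta\triangleq\frac{a_\theta+\log\binom{m}{r-c}}{r-c}. \tag{1}$$
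Sensor $i$ casts at most one vote for $H_1$ and at most one for $H_0$, at the respective times
$$\tau_i^1\triangleq\inf\{n:S_i(n)\ge h_1\},\qquad \tau_i^0\triangleq\inf\{n:S_i(n)\le-h_0\}.$$
Let $\tau^\theta(r)$ be the first time at which $r$ sensors have voted for $H_\theta$. (The superscripts $1,0$ are written $+,-$ in [1].) The VSPRT strategy $f(r)$ stops at $\tau(r)\triangleq\min\{\tau^0(r),\tau^1(r)\}$ and selects the hypothesis that has reached the quorum. Ties go to $H_0$.

## III. VSPRT with Byzantine Sensors

Exchanging the hypotheses changes the sign of $l$ and swaps $\alpha$ with $\beta$, and no argument below uses the tie rule. Each proof is therefore written for $\theta=1$ only.

### A. Fundamental Limits

**Theorem 1** Under Assumptions 1 and 2, every strategy that is admissible under $g^*$ satisfies
$$\mathbb E_1^{g^*}[T]\ge\frac{(1-\beta)a_1-\log2}{(m-2c)D_1},\qquad \mathbb E_0^{g^*}[T]\ge\frac{(1-\alpha)a_0-\log2}{(m-2c)D_0}. \tag{2}$$
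In particular, $\mathbb E_\theta^{g^*}[T]\ge \dfrac{a_\theta}{(m-2c)D_\theta}-O(1)$ as $\alpha,\beta\to0$.

**Proof** Let $Q_1$ be the law of the reports when $\theta=1$ and the first $c$ sensors are flipped. Let $Q_0$ be their law when $\theta=0$ and the last $c$ sensors are flipped. In both scenarios the first $c$ sensors follow $\nu_0$ and the last $c$ follow $\nu_1$. Thus $f$ is in effect an attack-free test on the middle $m-2c$ sensors, and on the first $n$ rounds
$$\frac{\mathrm dQ_0}{\mathrm dQ_1}=e^{-L(n)},\qquad L(n)\triangleq\sum_{i=c+1}^{m-c}S_i(n).$$

We may assume $\mathbb E_{Q_1}[T]<\infty$. Put $W\triangleq a_1\mathbf 1\{f_T=1\}$, so that $\mathbb E_{Q_1}[W]\ge(1-\beta)a_1$. Changing measure on each event $\{T=n\}$ gives
$$\mathbb E_{Q_1}\big[e^{W-L(T)}\big]=\sum_n\mathbb E_{Q_0}\big[e^W;T=n\big]\le1+\frac{Q_0(f_T=1)}{\alpha}\le2 .$$
The $k$-th increment of $L$ is integrable, has mean $(m-2c)D_1$ and is independent of $\{T\ge k\}$. Summing over $k$ gives Wald's equation $\mathbb E_{Q_1}[L(T)]=(m-2c)D_1\mathbb E_{Q_1}[T]$. By Jensen's inequality,
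$$(1-\beta)a_1-(m-2c)D_1\mathbb E_{Q_1}[T]\le\log2 .$$
Since $\mathbb E_1^{g^*}[T]\ge\mathbb E_{Q_1}[T]$, this proves (2). The last claim holds because $\beta|\log\alpha|\to0$. □

### B. Achievability

The following theorem describes VSPRT under an arbitrary attack. The bounds are proved in Appendix A and the case of equality in Appendix B.

**Theorem 2** Let Assumptions 1 and 2 hold, and let $c<r\le m-c$. For every $g$ and $\mathcal C$,
$$\mathbb P_0^{g,\mathcal C}\big(\tau^1(r)<\infty\big)\le\alpha,\qquad \mathbb P_1^{g,\mathcal C}\big(\tau^0(r)<\infty\big)\le\beta, \tag{3}$$
so $f(r)$ is admissible under every attack. For $\theta\in\{0,1\}$ and $0<\gamma<1$, as $\alpha,\beta\to0$,
$$t^g_{\theta,\gamma}\big(\tau^\theta(r)\big)\le\frac{a_\theta}{(r-c)D_\theta}+\Phi^{-1}\big(\gamma^{1/r}\big)\sqrt{\frac{V_\theta\,a_\theta}{(r-c)D_\theta^3}}+o\big(\sqrt{a_\theta}\big), \tag{4}$$
$$\mathbb E_\theta^g[\tau(r)]\le\mathbb E_\theta^g\big[\tau^\theta(r)\big]\le\frac{a_\theta}{(r-c)D_\theta}+O\big(\sqrt{a_\theta}\big). \tag{5}$$
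The remainders do not depend on $g$. If $r=m$, so that $c=0$, then (4) is an equality.

Since $\gamma^{1/r}\le\gamma^{1/m}$, this implies Theorem 3 of [1], with a smaller second-order coefficient when $r<m$. The case $c=0$ gives Theorem 1 of [1]. Combining our two theorems yields the equilibrium.

**Corollary 1 (Nash equilibrium)** Under Assumptions 1 and 2, $\rho_\theta(f(r),g)\ge(r-c)D_\theta$ for every $g$ and every $c<r\le m-c$. Let $f^*\triangleq f(m-c)$. For every attack $g$ and every $f$ admissible under $g^*$,
$$\rho_\theta(f,g^*)\le\rho_\theta(f^*,g^*)=(m-2c)D_\theta\le\rho_\theta(f^*,g),\qquad\theta=0,1. \tag{6}$$

**Proof** The first claim follows from (5), and for $r=m-c$ it reads $\rho_\theta(f^*,g)\ge(m-2c)D_\theta$. Theorem 1 gives $\rho_\theta(f,g^*)\le(m-2c)D_\theta$. By (3), both bounds apply to the pair $(f^*,g^*)$. □

For $c=0$, (6) is the order-1 optimality of unanimous voting.

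## IV. Fully Distributed Voting Scheme

Let the sensors be the nodes of a strongly connected digraph $\mathcal G$ with diameter $\operatorname{dia}\mathcal G$. In DVSPRT each sensor keeps a list of votes, labeled by their origin. At every step it adds its own new vote, if any, and the lists that its incoming neighbors held one step earlier. The attacker alters only the observations.

Let $T_i^\theta(r)$ be the first time at which the list of sensor $i$ holds $r$ votes for $H_\theta$. Sensor $i$ decides as in VSPRT, with $T_i^\theta(r)$ in place of $\tau^\theta(r)$.

**Corollary 2** If Assumptions 1 and 2 hold and $\mathcal G$ is strongly connected, then Theorem 2 and Corollary 1 hold for DVSPRT at every sensor $i$.

**Proof** A list contains only votes that have been cast, and a vote advances by one edge per step. Hence, on every sample path,
$$\tau^\theta(r)\le T_i^\theta(r)\le\tau^\theta(r)+\operatorname{dia}\mathcal G .$$
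The left inequality preserves (3) and the case of equality in (4). The constant on the right is absorbed by the remainders in (4) and (5). The decision of sensor $i$ is a strategy in the sense of Section II-B, so Theorem 1 applies to it, and (6) follows as before. □

This recovers Theorem 4 and Corollary 4 of [1].

## V. Conclusion

We have reproved the equilibrium between sequential voting and the flip-attack, together with the delay bounds of [1], for a fusion center and for strongly connected networks. The upper bounds on the delay all come from one inequality at a deterministic time, so the theory of stopped random walks is not needed. The further extensions in [1, Section V-C], on manipulated messages and random link failures, are not treated here.

## Appendix A
## Proof of the Bounds in Theorem 2

Fix $g$ and $\mathcal C$, and write $\mathbb P=\mathbb P_1^{g,\mathcal C}$ with expectation $\mathbb E$. Abbreviate $h=h_1$, $D=D_1$ and $V=V_1$. By (1), $h=a_1/(r-c)+O(1)$. The honest statistics do not depend on the attack. They are independent copies of a random walk $S(n)$, $S(0)=0$, whose steps have the law of $l$ under $\nu_1$.

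**Proof of (3)** For an honest sensor $i$, a change of measure gives
$$\mathbb P(\tau_i^0<\infty)=\sum_n\mathbb E_0\big[e^{S_i(n)};\tau_i^0=n\big]\le e^{-h_0}.$$
Any $r$ votes for $H_0$ include $r-c$ honest ones. By independence and the union bound,
$$\mathbb P\big(\tau^0(r)<\infty\big)\le\binom m{r-c}e^{-(r-c)h_0}=\beta .\qquad\square$$

For the delay, choose $r$ honest sensors, which is possible because $r\le m-c$. If all their statistics are at least $h$ at time $n$, all of them have voted for $H_1$. Therefore
$$\boxed{\ \mathbb P\big(\tau^1(r)\le n\big)\ \ge\ \mathbb P\big(S(n)\ge h\big)^r\ }\qquad n=0,1,2,\dots \tag{7}$$
The right side involves neither $g$ nor $\mathcal C$, so the bounds derived from it are uniform in both.

**Proof of (4)** We have $V>0$, since otherwise $1=\mathbb E_1[e^{-l}]=e^{-D}$. For fixed $u\in\mathbb R$ let
$$n_u\triangleq\Big\lfloor h/D+u\sqrt{Vh/D^3}\Big\rfloor .$$
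As $h\to\infty$, $(h-n_uD)/\sqrt{n_uV}\to-u$. The central limit theorem states that $(S(n)-nD)/\sqrt{nV}$ converges in law to a standard normal variable. Hence
$$\mathbb P\big(S(n_u)\ge h-x\big)\to\Phi(u)\qquad\text{whenever }x=o(\sqrt h). \tag{8}$$
Take $x=0$ and $u>\Phi^{-1}(\gamma^{1/r})$. By (7), $\mathbb P(\tau^1(r)\le n_u)>\gamma$ for all large $h$, so the $\gamma$-quantile is at most $n_u$. Letting $u$ decrease to $\Phi^{-1}(\gamma^{1/r})$ gives (4). □

**Proof of (5)** For $0<\lambda\le1$, define $\mu=\mu(\lambda)$ by $\mathbb E_1[e^{-\lambda l}]=1-\lambda\mu$. By (7) and Markov's inequality for $e^{-\lambda S(n)}$,
$$\mathbb P\big(\tau^1(r)>n\big)\le r\,\mathbb P\big(S(n)<h\big)\le re^{\lambda h}(1-\lambda\mu)^n\le re^{\lambda(h-\mu n)} .$$
Suppose $\mu>0$ and sum over $n\ge0$. Bound the terms with $n<h/\mu$ by $1$ and the others by a geometric series:
$$\mathbb E\big[\tau^1(r)\big]\le\frac h\mu+1+\frac r{1-e^{-\lambda\mu}} . \tag{9}$$
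Taylor's formula with the Lagrange remainder gives
$$e^{-\lambda l}\le1-\lambda l+\tfrac12\lambda^2l^2\big(1+e^{-l}\big).$$
Since $\mathbb E_1[l^2e^{-l}]=\mathbb E_0[l^2]$, it follows that $\mu\ge D-K\lambda$, where $K\triangleq\frac12\big(\mathbb E_1[l^2]+\mathbb E_0[l^2]\big)<\infty$. Take $\lambda=h^{-1/2}$. Then $\mu\ge D-K/\sqrt h>0$ for large $h$, and the right side of (9) is at most $h/D+O(\sqrt h)$. □

**Remark 1** As in [2], the equilibrium (6) does not need finite variances. The proofs of (2), (3) and (9) do not use them. Moreover, $1-e^{-l}\le(1-e^{-\lambda l})/\lambda\le l$, so $\mu(\lambda)\to D$ as $\lambda\to0$ by dominated convergence. Dividing (9) by $h$, and letting first $h\to\infty$ and then $\lambda\to0$, gives $\rho_1(f(r),g)\ge(r-c)D$.

## Appendix B
## Proof of the Equality in Theorem 2

**Proof** Let $r=m$, and keep the notation of Appendix A. All sensors are honest, so
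$$\mathbb P\big(\tau^1(m)\le n\big)=\mathbb P\big(\tau_1^1\le n\big)^m .$$
Let $x>0$. If $\tau_1^1=k\le n$ and $S_1(n)<h-x$, then $e^{S_1(k)-S_1(n)}>e^x$. The variable $e^{S_1(k)-S_1(n)}$ has mean $1$ and is independent of $\{\tau_1^1=k\}$. Applying Markov's inequality and summing over $k$ gives
$$\mathbb P\big(\tau_1^1\le n\big)\le\mathbb P\big(S(n)\ge h-x\big)+e^{-x}.$$
Take $n=n_u$ and $x=\log h$. Together with (7) and (8), this shows that
$$\mathbb P\big(\tau^1(m)\le n_u\big)\to\Phi(u)^m\qquad\text{for every }u\in\mathbb R,$$
which is the limit law found in [1]. For $u<\Phi^{-1}(\gamma^{1/m})$ the limit is below $\gamma$, so the $\gamma$-quantile is at least $n_u$ for all large $h$. Letting $u$ increase to $\Phi^{-1}(\gamma^{1/m})$ gives equality in (4). □

## References

[1] Z. Li, Y. Mo, and F. Hao, "Distributed sequential hypothesis testing with Byzantine sensors," *IEEE Transactions on Signal Processing*, vol. 69, 2021, doi: 10.1109/TSP.2021.3075147.

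[2] Z. Li, Y. Mo, and F. Hao, "Game theoretical approach to sequential hypothesis test with Byzantine sensors," in *IEEE 58th Conference on Decision and Control*, 2019, pp. 2654–2659, arXiv:1909.02909.

[3] A. Wald, "Sequential tests of statistical hypotheses," *Annals of Mathematical Statistics*, vol. 16, no. 2, pp. 117–186, 1945.

[4] Y. Mei, "Asymptotic optimality theory for decentralized sequential hypothesis testing in sensor networks," *IEEE Transactions on Information Theory*, vol. 54, no. 5, pp. 2072–2089, 2008.

[5] X. Ren, J. Yan, and Y. Mo, "Binary hypothesis testing with Byzantine sensors: Fundamental tradeoff between security and efficiency," *IEEE Transactions on Signal Processing*, vol. 66, no. 6, pp. 1454–1468, 2018.

[6] A. Mallick and I. Chebolu, "What information survives authenticated Byzantine communication?" arXiv:2611.30473, 2026.

[7] E. Bayraktar and L. Lai, "Byzantine fault tolerant distributed quickest change detection," arXiv:1306.2086, 2013.

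[8] G. Fellouris, E. Bayraktar, and L. Lai, "Efficient Byzantine sequential change detection," *IEEE Transactions on Information Theory*, vol. 64, no. 5, pp. 3346–3360, 2018.

[9] A. Gut, *Stopped Random Walks: Limit Theorems and Applications*. New York: Springer, 2009.

[10] H. Chernoff, "Sequential design of experiments," *Annals of Mathematical Statistics*, vol. 30, no. 3, pp. 755–770, 1959.

[11] D. Siegmund, "On the asymptotic normality of one-sided stopping rules," *Annals of Mathematical Statistics*, vol. 39, no. 5, pp. 1493–1497, 1968.

[12] Y. Li and V. Y. F. Tan, "Second-order asymptotics of sequential hypothesis testing," arXiv:2001.04598, 2020.
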